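# Unambiguous Right Linear Translations Are Not Polynomial Time Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugimoto and Ishizaka showed that deterministic right linear translations are learnable in polynomial time from a minimally adequate teacher. Their systems consume two strings in lockstep, and they proposed removing this restriction. We show that, once it is removed, learning is hard even if every pair of strings has at most one proof tree. If pseudorandom functions exist in $\mathrm{NC}^1$, then unambiguous right linear translations are not learnable in polynomial time with any polynomially evaluable hypotheses. The same follows for unambiguous linear grammars and for weighted two-tape automata over every field. Without any assumption, a learner that conjectures weighted two-tape automata needs time $n^{\Omega((\log n)^{1/15})}$. The hard targets are disjoint unions of deterministic systems over a binary alphabet.

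## 1 Introduction

This paper asks which translations, that is, binary relations over strings, can be learned from membership and equivalence queries.

Sugimoto and Ishizaka [13] gave a polynomial time algorithm for deterministic elementary formal systems with clauses $p(ax,by)\leftarrow q(x,y)$. Their learner must invent predicates that it never observes, but it knows how the two strings are aligned. They proposed extending the result to strings of different lengths and to larger classes of languages. The first extension needs clauses that shorten only one argument, and then the alignment is unobserved too.

A hidden alignment is known to be manageable in several cases. Yokomori [16] treated deterministic two-tape automata. Vilar [14] treated subsequential transducers, with a teacher who supplies translations. Melideo and Varricchio [9] treated two-tape automata with multiplicities when the output alphabet is unary. For general weighted transducers, Bailly, Carreras and Quattoni [4] proposed a convex relaxation of a rank minimization problem.

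Unrestricted nondeterminism is cryptographically hard already on one tape [3]. The natural remaining class is that of *unambiguous* systems. In lockstep, these are learnable in polynomial time as weighted automata [6, 7]. With a hidden alignment, their equivalence can still be tested in randomized polynomial time [15]. To our knowledge, their learnability was open, as was that of weighted two-tape automata and unambiguous linear grammars.

We give a negative answer for all three classes. The starting point is due to Pitt and Warmuth [12]: a finite automaton can evaluate a hard function of $w$ if it is given many copies of $w$. Angluin and Kharitonov [3] made membership queries useless by also accepting all inputs with inconsistent copies. This uses overlapping unions, and in our setting an exact consistency check has no small unambiguous system (Lemma 11).

We construct instead two small unambiguous translations whose difference is the consistency check on every input with few inconsistencies. A secret fingerprint disposes of the other inputs. The construction repeats different parts of $w$ at different scales, so that the two strings admit many mutually incompatible alignments.

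## 2 Preliminaries

### 2.1 TEFS's and translations

Let $\Sigma=\{0,1\}$. In this paper, a *right linear translation elementary formal system* (TEFS) $\Gamma$ is a finite set of clauses of the forms

$$p(\varepsilon,\varepsilon)\leftarrow,\qquad p(ax,y)\leftarrow q(x,y),\qquad p(x,ay)\leftarrow q(x,y),$$

where $a\in\Sigma$. It has a start predicate $q_0$ and defines the translation $T(\Gamma)$ of all pairs $(u,v)$ such that $q_0(u,v)$ has a proof tree. It is *unambiguous* if this tree is always unique.

A TEFS is thus a two-tape automaton whose states are the predicates. A *weighted* two-tape automaton also has initial, transition and final weights in a field. Its value on $(u,v)$ is the sum, over all paths reading $(u,v)$, of the products of the weights. An unambiguous TEFS with unit weights computes the characteristic function of its translation. We identify sets and conditions with their characteristic functions.

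### 2.2 Types of queries

A *membership query* asks whether a pair is in the target. An *equivalence query* presents a hypothesis and receives either *yes* or a pair on which it is wrong. A *minimally adequate teacher* answers both [1]. A learner must eventually receive *yes*. Its time at any point is measured against the size of the target and the longest counterexample so far.

A *predictor* receives a bound $n$ on the number of predicates and on string lengths. It may ask membership queries and draw labeled examples from an unknown distribution. It must then label a fresh example, without further queries, correctly with probability at least $2/3$. A polynomial time learner with polynomially evaluable hypotheses yields a polynomial time predictor [2, 3].

Our cryptographic assumption is that some family of Boolean functions in $\mathrm{NC}^1$ is pseudorandom against polynomial size oracle circuits. This follows from the corresponding hardness of factoring Blum integers, or of the decisional Diffie–Hellman problem [10]. By Barrington's theorem [5], functions in $\mathrm{NC}^1$ have branching programs of width 5 and polynomial length, in which each instruction reads one prescribed input bit.

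## 3 A hard family of translations

Fix an integer $R\ge2$ and put

$$k=R^2,\quad b=R^3,\quad c=R^4,\quad K=R^5,\quad d=R(2k+2),\quad M=(K+1)^c.$$

Let $Q$ be the least power of two with $Q\ge 2\cdot8^c(M+3)$, and put $A_j=Q^{d+1-j}$ for $0\le j\le d$. Let $D$ be any power of two with $D\ge100A_0^2$. All constants in $O(\cdot)$ are absolute. In particular, $d=O(b)$.

### 3.1 Cells and alignments

We picture each tape as the real interval $[0,D^{c+2}]$. A *$\lambda$-block* is an interval $[iD^\lambda,(i+1)D^\lambda]$ with integer $i$. For $0\le\lambda<c$, the midpoint of every $\lambda$-block is a *cell of layer $\lambda$*. Since $D$ is even,

$$\text{distinct cells of layers at least }\lambda\text{ on one tape are at least }D^\lambda/2\text{ apart.}\tag{1}$$

A tape has $L$ cells, where $D^{c+2}\le L\le2D^{c+2}$. Let $s$ be any multiple of $R$ with $2^s\ge L$. An *input* gives every cell an $s$-bit value. Reading the cells in order identifies inputs with pairs in $\Sigma^N\times\Sigma^N$, where $N=sL$. An input is a *codeword* if each layer has a single value throughout both tapes. Codewords correspond to strings $w\in\Sigma^{cs}$.

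A *tie* is a set of cells of one layer. It *holds* if their values agree. An *edge* is a tie of two consecutive cells of a layer on one tape. A *test* is a conjunction of ties and negated ties.

For $1\le\rho\le R$, *batch $\rho$* consists of the layers $(\rho-1)b\le\lambda<\rho b$. Its *sections* are the $\rho b$-blocks of the two tapes. An edge of the batch belongs to the section containing its left cell. An input is *tame* if

- each layer has at most $K$ violated edges, and
- each batch has at most $k$ sections with a violated edge.

We write $\equiv$ for equality of integer valued functions on all tame inputs.

A *curve* is an increasing piecewise linear bijection $g$ from the first tape to the second. It is *$\eta$-flat* if its slopes lie in $[1-\eta,1+\eta]$. All curves below and their inverses are $1/100$-flat. Along $g$, a cell $x$ on the first tape is read at *time* $x$, and a cell $y$ on the second at time $g^{-1}(y)$. A tie is *open* from the time of its first cell to that of its last, inclusive. The *width* of a test along $g$ is the largest number of its ties open at once.

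The first lemma lets one tape gain on the other while every cell is still compared with the opposite tape.

**Lemma 1** *Let $A$ be one of the $A_j$, let $\lambda<c$, and let $n\ge8^\lambda A$. Take $n$ consecutive $\lambda$-blocks on the first tape and $n+1$ on the second. There are a piecewise linear bijection between these intervals, with slopes $1$ and $1+1/A$, and a partition of their cells of layers at most $\lambda$ into ties, with the following properties. Each tie meets both tapes, a tie of layer $\mu$ is open for time at most $AD^\mu$, and at most two ties are open at once.*

**Proof:** For $\lambda=0$, map $A$ blocks linearly onto $A+1$ blocks and put their cells in one tie. Continue with slope 1, tying opposite cells.

Let $\lambda\ge1$ and $n'=8^{\lambda-1}A$. Measure positions from the starts of the intervals in units of $D^\lambda$, and call $g(x)-x$ the *offset*. Applying the induction hypothesis to $n'$ consecutive $(\lambda-1)$-blocks raises the offset by $1/D$. Filling a quarter of a $\lambda$-block with such applications therefore raises it by $1/(4n')$. Outside these applications we use slope 1 and tie opposite cells of layers below $\lambda$. Treat the blocks $[i,i+1]$ of the first tape as follows.

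1. In each of the first $2n'$ blocks, raise the offset on $[i+5/8,i+7/8]$. Tie the cell $i+1/2$ to the cell $i+1/2$ of the second tape. The offset is at most $1/2$, so this tie is open only within $[i,i+1/2]$.
2. In the next block the offset stays at $1/2$. Tie the cell $i+1/2$ to both $i+1/2$ and $i+3/2$ on the second tape. This tie is open on $[i,i+1]$.
3. In each of the next $2n'$ blocks, raise the offset on $[i+1/8,i+3/8]$. Tie $i+1/2$ to $i+3/2$. This tie is open only within $[i+1/2,i+1]$.

We have used $4n'+1\le n$ blocks and reached offset 1. Finish with slope 1, tying opposite cells. No tie of layer $\lambda$ is open during an application of the induction hypothesis. At any other time, at most one tie of layer $\lambda$ and one lower tie are open. □

A *piece* consists of an interval $[l,r]$ on the first tape, an interval on the second, and one tie, called a *class*, for each of some set of layers. We impose two requirements.

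- On each tape, the class of layer $\lambda$ is a run of consecutive cells of that layer in the interior of the interval. It includes all those at distance at least $D^{\lambda+1}$ from both ends.
- Both intervals have length at least $D^{h+3}$, where $h$ is the top layer of the piece.

Pieces without classes are discarded. A curve *fits* a piece if it maps the first interval onto the second. We associate with the piece the concave function

$$\omega(x)=\min(x-l,\ r-x,\ D^{h+1}).$$

Put $\Delta_\lambda=2A_0D^\lambda$. A *linking* of a class $C$ of layer $\lambda$ along a fitting curve $g$ is a conjunction of ties contained in $C$ with two properties.

- **(L1)** The cells of $C$ within $D^{\lambda+2}$ of the left ends of the two intervals form one tie. So do those within $D^{\lambda+2}$ of the right ends. These ties are the *collars*.
- **(L2)** Each cell of $C$ at distance at least $4D^{\lambda+1}$ from both ends of its interval shares a tie with a *partner* on the other tape. If the two cells are $x$ on the first tape and $y$ on the second, then $|y-g(x)|\le\Delta_\lambda$ and $|x-g^{-1}(y)|\le\Delta_\lambda$.

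A class implies its linking. These definitions are symmetric under exchanging the tapes and under reversing both.

**Lemma 2** *Let $A$ be one of the $A_j$ and put $B=8^cA$. Suppose that a $1/(2B)$-flat curve $f$ fits a piece. On $[l,r]$ it can be replaced by a $1/A$-flat curve $g$ with $|g-f|\le3\omega/D$, along which the classes have linkings of total width $O(1)$.*

**Proof:** For $0\le\lambda\le h$, let $l_\lambda$ and $r_\lambda$ be the least and greatest multiples of $D^{\lambda+1}$ in $[l+2D^{\lambda+1},r-2D^{\lambda+1}]$. Add to $f$ a correction that vanishes at $l$ and $r$, rounds $f(l_\lambda)$ and $f(r_\lambda)$ down to multiples of $D^\lambda$, and is linear between these points. Its slopes are at most $1/D$ in absolute value. By concavity of $\omega$, its size is at most $\omega/D$. The corrected curve $\tilde f$ is $1/B$-flat.

Give *level* $h$ to $[l_h,r_h]$, and level $\lambda<h$ to $[l_\lambda,l_{\lambda+1}]$ and $[r_{\lambda+1},r_\lambda]$. Divide each interval of level $\lambda$ into segments of $B$ $\lambda$-blocks. At the ends of each segment, round $\tilde f$ down to a multiple of $D^\lambda$. The segment then faces $B-1$, $B$ or $B+1$ blocks. If it faces $B$, use slope 1 and tie opposite cells of layers at most $\lambda$. Otherwise use Lemma 1, exchanging the tapes if necessary. Outside $[l_0,r_0]$ let $g=\tilde f$.

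On each segment $g(x)-x$ is monotone, so $|g-\tilde f|\le2D^\lambda\le2\omega/D$. Keep the ties whose layers belong to the piece. They lie in its classes, have width at most 2, and give (L2).

Finally add the collars. At time $l+x$ with $D^\mu\le x<D^{\mu+1}$, the left collars of layers below $\mu-2$ are finished. By (1), at most one cell of layer at least $\mu+2$ has been read in each of the two intervals. Hence $O(1)$ left collars are open. Right collars are symmetric. □

A linking does not imply its class, because the value can change on both tapes at the same time. Two separated linkings exclude this.

**Lemma 3** *Let $C,C'$ be classes of layer $\lambda$ in pieces with first intervals $[l,r]$ and $[l,r']$, where $r\le r'$. Let them have linkings along $g,g'$, with $g(l)=g'(l)$. Put $W=D^{\lambda+2}$, and suppose that $|g-g'|\ge10\Delta_\lambda$ on $[l+W/4,r-W/4]$. If both linkings hold, then $C$ holds.*

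**Proof:** On the stated interval one curve lies below the other. Call the lower one $g_1$ and the upper one $g_2$.

Let $x$ be a cell of layer $\lambda$ on the first tape with $l+W<x\le r-W/2$, and let $y$ be its partner along $g_1$. Flatness and separation give

$$l+0.9W\le g_2^{-1}(y)\le x-8\Delta_\lambda.$$

Thus $y$ also has a partner $x'$ along $g_2$. It satisfies $l+W/2<x'<x$ and has the same value as $x$.

By induction, all such $x$ have the value of the left collar of $C$. One of them lies in the right collar. Every remaining cell of $C$ has a partner among the cells already treated. □

The next lemma cuts a piece at a prescribed point of one tape. The cutting point on the other tape varies over an alternating sum.

**Lemma 4** *Let $g$ fit a piece with first interval $[l,r]$ and top layer $h$. Let $t\in(l,r)$ not be a cell, with $t-l\le r-t$. After setting aside at most eight classes, one can form at most $M$ outcomes. Outcome $i$ consists of a sign $\epsilon_i$, a test $\theta_i$ of width at most 2 along every curve, and two pieces obtained by splitting the intervals at $t$ and at a point $y_i$. They satisfy the following.*

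1. *$0<y_i-g(t)\le2\min(D^h,(t-l)/D^3)$, and $y_1\le y_2\le\cdots$.*
2. *Each remaining class either passes unchanged to the right piece or is replaced by one subclass in each piece. The alternative does not depend on $i$.*
3. *Let $Y_i$ be the conjunction of $\theta_i$ and the new classes. Then $\sum_i\epsilon_iY_i$ equals the conjunction of the remaining old classes on tame inputs.*
4. *The $Y_i$ of equal sign are disjoint. If $\epsilon_i=-1$, then $\theta_i$ negates an edge inside a replaced class.*
5. *If both subclasses of a class $C$ hold, and a linking of $C$ along $g$ holds, then $C$ holds.*

**Proof:** Let $D^m\le t-l<D^{m+1}$ and $h'=\min(m-4,h-1)$. The initial *gap* is the interval

$$\bigl(g(t)+D^{h'+1},\ g(t)+2D^{h'+1}\bigr)$$

of the second tape. Set aside the class of layer $h$. Also set aside each class above layer $h'$ that has a cell before $t$ on the first tape, or at or before the right end of the gap on the second. By (1), at most two of the latter have layer at least $m+2$. So at most eight classes are set aside. The other classes above $h'$ pass to the right piece.

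Process the classes of layers $\lambda\le h'$ in decreasing order. The current gap has length at least $D^{\lambda+1}$. Choose consecutive cells $z_0<\cdots<z_{K+1}$ of layer $\lambda$ in it, and let $e_j=\{z_{j-1},z_j\}$. The left subclass consists of the cells of the class before $t$ on the first tape and up to $z_0$ on the second. The right subclass consists of those after $t$ and from $z_{K+1}$ on. The class is equivalent to the conjunction of its two subclasses and all the $e_j$.

A tame input cannot violate every $e_j$, so telescoping gives

$$\prod_{j=1}^{K+1}e_j\ \equiv\ \sum_{a=0}^{K}(-1)^a\prod_{j\le a}(1-e_j)\prod_{j\ge a+2}e_j.\tag{2}$$

For the term $a$, add its factors to $\theta$ and continue with the gap $(z_a,z_{a+1})$, whose edge is absent from the term. An outcome is a sequence of choices of $a$, and its sign is the product of their signs. Choose $y_i$ in its last gap, and number the outcomes in order of $y_i$. The requirements on pieces and assertions 1–3 follow. The edges of each layer lie inside the omitted edges of all higher layers, so $\theta_i$ has width at most 2.

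For assertion 4, let an input satisfy two outcomes, and consider the first layer at which their choices differ. These choices must be consecutive, since other terms of (2) contradict each other. In every later layer the two outcomes work in disjoint gaps. The edges used by either then lie inside a subclass of the other, so they hold. All later choices are therefore 0, and the signs are opposite. A negative outcome has some $a>0$ and so negates an edge.

For assertion 5, take the first cell of $C$ after $t$ on the first tape. It lies in the right subclass. Its partner along $g$ precedes $g(t)+D^{\lambda+1}$ and hence lies in the left subclass. So $C$ is constant on the first tape. The linking ties every other cell of $C$ to that tape. □

### 3.2 The construction

We build a tree of signed tests. A node $\nu$ has

- pieces whose first intervals have disjoint interiors, and a curve $g_\nu$ fitting them all;
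- a linking $\mathrm{Lk}_\nu(C)$ along $g_\nu$ for each class $C$;
- a *permanent* test, inherited by all descendants;
- a set of *pending* edges and a set of *marked* sections.

Let $E_\nu$ be the conjunction of the permanent test and the pending edges. The *core* $X_\nu$ and the *test* $F_\nu$ of the node are

$$X_\nu=E_\nu\wedge\bigwedge_C C,\qquad F_\nu=E_\nu\wedge\bigwedge_C\mathrm{Lk}_\nu(C).$$

The test is a cheap relaxation of the core. The children of $\nu$ will cancel the inputs that it wrongly admits. Classes are ordered by increasing layer, and within a layer from left to right.

We use three steps. Each produces outcomes with a sign $\epsilon$ and an *index* $i\in\{1,\dots,M\}$.

**extract.** Remove all classes of the current batch and make the edges inside them pending. For each removed class, add to the permanent test its *bridge*, the tie of its first cells on the two tapes. There is one outcome, with $\epsilon=+1$ and $i=1$.

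**release.** Order the pending edges and use the identity

$$[\text{all pending edges hold}]=1-\sum_e[e\text{ is the first violated pending edge}].$$

The positive outcome, with index 1, deletes the pending edges. The negative outcome for an edge $e$ of layer $\lambda$ has index $\lambda+2$ and marks the section of $e$. It makes permanent $\neg e$ and all earlier pending edges in the layer or the section of $e$. The other earlier edges stay pending, and the later ones are deleted. Outcomes that would mark a $(k+1)$-st section of the batch are omitted.

**cut.** Choose a point $t$, not a cell, in a given marked section. If $t$ is not interior to an interval of a piece on that tape, there is one unchanged outcome, with $\epsilon=+1$ and $i=1$. Otherwise apply Lemma 4, and make permanent $\theta_i$ and the classes set aside. If necessary, exchange or reverse the tapes for this step and for the choice of curves that follows it.

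Along every branch the batches are treated in the order $1,\dots,R$. For each batch we perform **extract** once, then **release** until its positive outcome is taken, and then **cut** once for each marked section of the batch. The batch is then *completed*.

The root has sign $+1$, no permanent or pending conditions, and one piece whose classes are the entire layers. Its curve and linkings come from Lemma 2, with $A=A_0$ and $f$ the identity. Thus its core is the set of codewords. The tree is generated by the following procedure.

**Procedure expand($\nu$)**, for a node of depth $j$. For each class $C$ of $\nu$, do the following.

1. Make a copy of $\nu$. Add to its permanent test $\neg C$ and $\mathrm{Lk}_\nu(C')$ for all $C'\ge C$. Delete these classes from the copy.
2. Apply the next step to the copy. Each outcome becomes a child of $\nu$, with *leader* $C$ and sign $-\epsilon\cdot\mathrm{sign}(\nu)$.
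3. For a child of index $i$, put
$$f=g_\nu+\tau+i\omega/A_0.$$
Here $\omega$ is given by the child's pieces and is zero outside them. The function $\tau$ is zero unless a piece was cut. In that case it vanishes outside $(l,r)$, equals $y_i-g_\nu(t)$ at $t$, and is linear on $[l,t]$ and $[t,r]$.
4. Apply Lemma 2 with $A=A_{j+1}$ to $f$ on each piece of the child. This gives the child's curve and linkings. Expand the child.

The curve at depth $j$ is $1/A_j$-flat. Indeed, if $g_\nu$ is, then $f$ is $(M+3)/A_j$-flat even after exchanging the tapes, and Lemma 2 applies by the choice of $Q$. A batch takes at most $2k+2$ steps, and no class remains after the last extraction. The depth is therefore at most $d$.

### 3.3 Correctness of the construction

**Lemma 5** *On tame inputs, $\sum_\nu\mathrm{sign}(\nu)F_\nu$ is the characteristic function of the codewords.*

**Proof:** Classify the inputs in $F_\nu\setminus X_\nu$ by their first violated class. The resulting sets are exactly the cores of the copies made in line 1.

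On tame inputs, the core of a copy is the signed sum of the cores of its outcomes. This is immediate for **extract**, and is Lemma 4(3) for **cut**. For **release**, note that pending edges never lie in marked sections, and each marked section contains a permanently negated edge. So the omitted outcomes contain no tame input.

Hence $X_\nu\equiv F_\nu-\sum_\alpha\epsilon_\alpha X_\alpha$, summed over the children $\alpha$. Unfold this identity from the root. □

Every class of a child is a subclass of a class of its parent, possibly the whole class. Children with the same leader have corresponding classes, in the same order.

**Lemma 6** *Let $\alpha$ be a child of $\nu$, and let $C'$ be a class of $\alpha$ contained in the class $C$ of $\nu$.*

1. *$\mathrm{Lk}_\alpha(C')$ and $\mathrm{Lk}_\nu(C)$ imply $C'$.*
2. *Let $\beta$ be a child with the same leader and a different index, and let $C''$ correspond to $C'$. Then $\mathrm{Lk}_\alpha(C')$ and $\mathrm{Lk}_\beta(C'')$ imply $C'$.*
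3. *$\mathrm{Lk}_\nu(C)$ and the linkings in $\alpha$ of all subclasses of $C$ imply $C$.*

**Proof:** Let $\lambda$ be the layer of $C'$. In assertions 1 and 2, the two pieces share their left ends or their right ends. The function $\tau$ is nonnegative and nondecreasing in the index. At distance at least $D^{\lambda+2}/4$ from the ends of the piece of $C'$ we have $\omega\ge D^{\lambda+1}$. There the two curves differ by at least

$$(1/A_0-6/D)\,\omega\ \ge\ D^{\lambda+1}/(2A_0)\ \ge\ 10\Delta_\lambda.$$

Lemma 3 or its mirror image applies. Assertion 3 follows from assertion 1 and Lemma 4(5). □

The following lemma concerns all inputs, tame or not.

**Lemma 7** *The tests of distinct nodes of the same sign are disjoint.*

**Proof:** We repeatedly use the following consequence of line 1.

> (∗) If a child of $\nu$ has leader $C$, then every test in its subtree implies $\neg C$ and $\mathrm{Lk}_\nu(C')$ for all $C'\ge C$.

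Let an input $z$ satisfy the tests of two distinct nodes. We show that their signs differ.

*Case 1: one node $\nu$ is an ancestor of the other.* Let $\alpha$ be the child of $\nu$ on the path between them. Suppose that the path continues from $\alpha$ through a child with leader $C'$. By (∗), $z$ satisfies $\neg C'$ and $\mathrm{Lk}_\alpha(C')$. It also satisfies all linkings of $\nu$, contrary to Lemma 6(1). So the other node is $\alpha$.

If $\epsilon_\alpha=-1$, then $\alpha$ negates either a pending edge of $\nu$ or an edge inside a class replaced by a cut. The first is impossible because $z\in F_\nu$, and the second by Lemma 6(3). Thus $\epsilon_\alpha=+1$ and the signs differ.

In the remaining cases, the nodes lie in the subtrees of distinct children $\alpha,\beta$ of a node $\nu$.

*Case 2: the leader $C$ of $\alpha$ precedes the leader of $\beta$.* By (∗), $z$ violates $C$ and satisfies the linkings in $\nu$ of all classes from $C$ on. The class $C$ was present in the copy that produced $\beta$.

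Suppose first that the second node is $\beta$. If $C$ was extracted or set aside, then $F_\beta$ implies $C$. Otherwise Lemma 6(3) gives $C$. Both are contradictions.

Suppose next that the path continues from $\beta$ through a child with leader $C'$, where $C'$ lies in the class $C^*$ of $\nu$. By (∗) and Lemma 6(1), $C^*<C$. Then $C$ was not extracted in forming $\beta$, since $C^*$ would have been extracted too. If $C$ was set aside, it holds permanently. Otherwise all its subclasses come after $C'$, so their linkings hold by (∗), and Lemma 6(3) gives $C$. Hence Case 2 cannot occur.

*Case 3: $\alpha$ and $\beta$ have the same leader.* If their indices agree, they are negative outcomes of **release** for two edges of one layer. One permanently negates an edge that the other permanently requires, which is impossible.

So the indices differ. Suppose that at least one of the two paths continues below $\alpha$ or $\beta$. Among the one or two leaders at that next step, take the latest in the common order, say the class $C'$ of $\alpha$. Then $z$ satisfies $\neg C'$, $\mathrm{Lk}_\alpha(C')$, and the linking of the corresponding class of $\beta$. This contradicts Lemma 6(2).

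The two nodes are therefore $\alpha$ and $\beta$. By Lemma 6(2), $z\in X_\alpha\cap X_\beta$. Outcomes of equal sign have disjoint cores, by the definition of **release** and by Lemma 4(4). Hence the signs differ. □

Let $T^+$ and $T^-$ be the unions of the tests of the positive and negative nodes. By Lemmas 5 and 7, both are disjoint unions, and they agree on every tame input other than a codeword. Every codeword is in $T^+\setminus T^-$.

### 3.4 Size of the translations

**Lemma 8** *Each test $F_\nu$ has width $O(b)$ along $g_\nu$.*

**Proof:** A point of a curve that is not interior to a piece stays on all later curves of the branch. Consequently, ties within different pieces of one node are never open together along a later curve. In particular, the current linkings have width $O(1)$.

Consider the linkings of one piece that are made permanent in line 1. If no class of the piece remains, its curve never changes again. Otherwise let $h$ be its top remaining layer, so that the permanent linkings have layers above $h$. Each subsequent step moves the curve in this piece by at most

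$$2\bigl(2D^h+(M/A_0+3/D)D^{h+1}\bigr)\le D^{h+1}/d,$$

where the factor 2 allows for exchanging the tapes. The total displacement is thus at most $D^{h+1}$. A tie open at time $x$ along the new curve but not the old has a cell on the second tape between their values at $x$. By (1), there are $O(1)$ such cells of layers above $h$. These linkings therefore keep width $O(1)$.

Each step adds a further $O(1)$ for the negated leader, the classes set aside, $\theta_i$, and the edges in the layer chosen by **release**. All these contributions sum to $O(d)$.

It remains to count pending edges, bridges, and edges of marked sections. One batch contributes at most $5b$, namely two edges per tape and one bridge for each layer. At most one extracted batch is not completed.

At a given time, let $\rho$ be the lowest completed batch that contributes an open tie. This tie lies within time $3D^{\rho b}$ of a point that was interior to no piece when batch $\rho$ was completed. For a bridge, this point is the start of its piece. For an edge, it is the point chosen by **cut**. No class existing at that completion is open at this point. By (1), only $O(1)$ of those classes are open at the given time. Every bridge or edge of a higher batch lies inside one of those classes, so all higher batches together contribute $O(1)$.

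The width is at most $10b+O(d)=O(b)$. □

For a width 5 branching program $\pi$ on $cs$ variables, define

$$T_\pi=T^-\cup\{\text{the codeword of }w:\pi(w)=1\}.$$

Note that $T^-$ does not depend on $\pi$.

**Theorem 9** *There is an absolute integer $\gamma$ with the following property. Put $n=2^{\gamma bs}$. Then $N<n$, and $T^-$ has an unambiguous TEFS with at most $n$ predicates. For every $\pi$ of length at most $D$, there is a distribution over unambiguous TEFS's $\Gamma$ with at most $n$ predicates such that, for each pair $z$,*

$$\Pr[\,T(\Gamma)\text{ and }T_\pi\text{ disagree on }z\,]\le2^{-cs}=n^{-R/\gamma}.$$

**Proof:** For an edge $e$, let $\delta_e\in\mathbb F_2^s$ be the sum of the values of its cells. Choose independent uniform linear maps $H_e$ and $H'_e$, with $s/R$ and $bs/R$ output bits respectively. An input *passes* if $H_e\delta_e=0$ for every edge, and $\sum_eH'_e\delta_e=0$ over the edges of each section of each batch.

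Codewords always pass. A fixed input that is not tame passes with probability at most

$$\max\bigl(2^{-Ks/R},\,2^{-kbs/R}\bigr)=2^{-cs}.$$

Passing can be checked along any curve with $O(bs)$ bits of memory. On each tape it suffices to store one fingerprint per layer and two partial sums per batch.

Run $\pi$ on the first tape, executing its $j$-th instruction in the $j$-th $(c-1)$-block. The required bit is taken from the first cell of the appropriate layer in that block. On the codeword of $w$ this computes $\pi(w)$. Let $\Phi$ be the condition that the input passes and this run accepts.

For each positive node build a deterministic automaton for $F_\nu\wedge\Phi$, and for each negative node one for $F_\nu\wedge\neg\Phi$. It reads the cells in order of time along $g_\nu$. It stores its position, the current cell, a value and a flag for each open tie, and the memory for $\Phi$. By Lemma 8, it has $2^{O(bs)}$ states.

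The tree has $L^{O(d)}=2^{O(bs)}$ nodes. Identify the initial states of all these automata, which have no incoming transitions, and call the result $\Gamma$. It is unambiguous by Lemma 7, and

$$T(\Gamma)=(T^+\wedge\Phi)\vee(T^-\wedge\neg\Phi).$$

This agrees with $T_\pi$ on all tame inputs, and on every other input that does not pass. The same construction with only the negative nodes and without $\Phi$ defines $T^-$. □

### 3.5 Time complexity of learning

**Theorem 10** *If pseudorandom functions exist in $\mathrm{NC}^1$, then unambiguous TEFS's have no polynomial time predictor. Hence they are not learnable in polynomial time from a minimally adequate teacher with any polynomially evaluable hypotheses.*

**Proof:** Suppose that a predictor runs in time $n^a$, and fix $R\ge\gamma(a+1)$. For security parameter $\sigma$, each pseudorandom function on $\sigma$ bits has a width 5 program of length at most a polynomial $m(\sigma)$. Take the least admissible $D\ge\max(\sigma,m(\sigma))$, and then the least admissible $s$. Since $R$ is fixed, $n$ is polynomial in $\sigma$ and $cs=O(\log\sigma)$. Restrict the functions to $cs$ bits by padding with zeros.

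Given an oracle $\varphi$, run the predictor with the uniform distribution on codewords. Label the codeword of $w$ by $\varphi(w)$, and label every other pair according to $T^-$. Accept if the final prediction is correct. The system for $T^-$ has polynomial size and does not depend on the key. So this is a polynomial size oracle circuit.

If $\varphi$ is uniformly random, the final codeword has been seen before with probability at most $n^a2^{-cs}\le1/n$. The circuit accepts with probability at most $1/2+1/n$.

If $\varphi$ is pseudorandom with program $\pi$, the labels are those of $T_\pi$. Draw $\Gamma$ from Theorem 9 independently of the run. With probability at least $1-1/n$, all labels in the run are also correct for $T(\Gamma)$. The predictor succeeds with probability at least $2/3$ for every such target. The circuit therefore accepts with probability at least $2/3-1/n$, which contradicts pseudorandomness. □

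For weighted hypotheses, which suffice in the lockstep case, no assumption is needed. We use a rank argument of the usual kind [11], followed by an adversary in the style of [8].

**Lemma 11** *Over any field, a weighted two-tape automaton that computes the characteristic function of the codewords on $\Sigma^N\times\Sigma^N$ has at least $2^{cs}/(N+1)$ states.*

**Proof:** Split the first string of the codeword of $w$ as $u_wu'_w$, after the first $(c-1)$-block. Each part determines $w$. If $f$ is the function computed, then

$$\Bigl(\sum_{v\in\Sigma^N}f(u_wu'_{w'},v)\Bigr)_{w,w'}$$

is the identity matrix of order $2^{cs}$. Group the paths by their state and their position on the second tape just after reading $u_w$. Each group contributes a function of $w$ times a function of $w'$, so it has rank at most one. □

**Theorem 12** *There is $\delta>0$ such that the following holds for every field and all large $n$. Put $H=n^{\delta(\log n)^{1/15}}$. Consider a randomized learner that makes at most $H$ queries and conjectures weighted two-tape automata with at most $H$ states. For some unambiguous TEFS with at most $n$ predicates and some teacher, with probability at least $1-1/H$ every conjecture is refuted by a pair of strings shorter than $n$.*

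**Proof:** With the least admissible $D$, we have $\log D=O(R^7\log R)$ and $\log L=O(R^{11}\log R)$. So $s=R^{12}$ is admissible for large $R$. Choose the largest $R$ with $n_0=2^{\gamma R^{15}}\le n$, and put $H_0=2^{cs/3}=2^{R^{16}/3}$. For a suitable $\delta$ and large $n$, we have $H_0\ge\max(H,n_0)$.

Let $\pi$ be constantly 1, and first answer all queries according to $T_\pi$. No conjecture agrees with $T_\pi$ on $\Sigma^N\times\Sigma^N$. Otherwise, subtracting $T^-$ would compute the codewords with at most $2H_0$ states, contrary to Lemma 11. Return the first pair in $\Sigma^N\times\Sigma^N$ on which the conjecture is wrong.

This run involves at most $H_0$ labeled pairs. For an independent $\Gamma$ from Theorem 9, all their labels are correct with probability at least $1-H_0^{-2}$. By averaging, the same holds for some fixed $\Gamma$. A teacher for $\Gamma$ that gives these answers whenever they are correct has the required property. □

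**Corollary 13** *Under the assumption of Theorem 10, the following are not learnable in polynomial time with any polynomially evaluable hypotheses:*

1. *unambiguous linear context-free grammars, from membership and equivalence queries;*
2. *weighted two-tape automata over any fixed field, from value queries on pairs and equivalence queries.*

**Proof:** Replace the three forms of clauses by $p\to\#$, $p\to aq$ and $p\to qa$. This gives an unambiguous linear grammar for $\{u\#v^{\mathrm{rev}}:(u,v)\in T(\Gamma)\}$, and queries translate directly. For the second assertion, a value query to an unambiguous system with unit weights is a membership query. □

## 4 Conclusion

Unambiguous right linear translations are efficiently learnable when the two strings are consumed in lockstep. We have shown that, under a standard cryptographic assumption, they are not when the alignment is hidden. The hard systems make only one nondeterministic choice, at their first step. They even relate only strings of equal length, so the difficulty comes from the freedom to advance one string ahead of the other.

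Our unconditional lower bound is quasi-polynomial, and we do not know a matching algorithm. The proof also does not address translations that are functions, or teachers that supply all translations of a given string.
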